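\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ab}{a_{\bullet}}
\newtheorem{propn}{Proposition}
\newtheorem{thm}{Theorem}

\begin{document}
\begin{center}
{\Large\bfseries When Type III Sums of Squares Add Up}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
LaMotte conjectured that Type III effects split the estimable contrasts of a factorial model into a direct sum, so that the Type III table overlooks nothing. This can fail, even when every margin is filled. This paper determines when it holds in large, randomly sampled designs, for every hierarchical model. With high probability, beyond an arbitrarily small fraction of the sample size needed to fill the margins, it holds if and only if no two nonzero dummy columns of maximal effects are equal. Whenever it holds, the Type III effects are asymptotically the classical ANOVA effects, estimable or not, and their sums of squares register a fixed fraction of the model sum of squares for every response. Under uniform sampling the worst-case fraction is $1-r+o(1)$, where $r$ is the largest cosine between two such columns. With equal numbers of levels and at least two effects of highest order, it jumps from $0$ to $1-1/\sqrt2$ at half the sample size needed to fill the margins, and then climbs to $1$ through the values $1-1/\sqrt j$.
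\end{abstract}

\vspace{.3cm}\noindent{\sc Key Words}: Empty Cells, Type III Effects, Random Designs, Sharp Thresholds

\section{Introduction}
In a balanced factorial design the sums of squares (SSs) for the effects add up to the model SS, so any variation that the model fits appears somewhere in the ANOVA table. Type III SSs (Goodnight 1976, SAS 1978) are the usual substitute in unbalanced designs. They are least trusted when cells are empty. Milliken and Johnson (1984, p.~185) could find no reasonable interpretation of the hypotheses in that case. Venables (2000) and Langsrud (2003) advise against Type III more generally.

LaMotte (2017) replaced the SAS algorithm by a formula and proved that Type III tests an ANOVA effect exactly whenever the effect is estimable; see also LaMotte (2018, 2024). For the remaining designs he proposed a defense of another kind. He conjectured that the Type III effects split the estimable contrasts into a direct sum, so that the table screens all of them, in meaningful groups, even when the classical effects are lost. A table with this direct-sum property will be called \emph{complete}.

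Not every table is complete. Section \ref{illus} gives a design, with all margins filled, in which a pure two-factor interaction makes every Type III SS zero. The aim here is to find when the table is complete in large designs whose subjects are sampled at random. Two further questions decide whether completeness is useful: what the components mean, and how much of the model SS they are sure to register. Theorem \ref{main} answers all three for every hierarchical model. Its range includes sample sizes at which many margins are empty and no main-effect contrast is estimable.

The closest earlier work concerns random graphs and complexes. In the additive two-factor model, completeness is connectedness of the graph of observed levels, and the worst-case ratio studied here is that graph's spectral gap. Jochmans and Weidner (2019) relate this gap to the precision of estimates. Hoffman et al.\ (2021) showed that the gap of the giant component of a random graph tends to 1 above half the connectivity threshold. The device of treating vertices of low degree separately, used below, comes from that paper and from Feige and Ofek (2005). Linial and Meshulam (2006) and Meshulam and Wallach (2009) found the homological connectivity threshold of random complexes. Cooley et al.\ (2016, 2020) showed that it is halved when uncovered faces are discarded; theirs is the closest analogue of part (a) of the theorem. Vojnovi\'c and Wang (2026) give the full-rank threshold for additive designs on random hypergraphs. Approximate orthogonality of ANOVA components has been studied under bounded densities by Stone (1994) and under expansion hypotheses by Gur et al.\ (2022). None of these papers treats Type III effects.

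\bigskip\noindent\fbox{\begin{minipage}{.97\textwidth}Asymptotic conventions and the published inequalities used in the proofs are collected in Appendix \ref{app}.\end{minipage}}

\bigskip There are $f$ factors at $a_1,\ldots,a_f\geq2$ levels, and $\ab=a_1\cdots a_f$ cells. An \emph{effect} is a subset $J$ of $\{1,\ldots,f\}$, with $\emptyset$ for the intercept. The model is a list $\cJ$ of $T$ effects. It mentions every factor and is \emph{hierarchical}: subsets of listed effects are listed. The letter $G$ always denotes a maximal effect of $\cJ$.

A \emph{$J$-class} is the set of cells having specified levels of the factors in $J$. There are $m_J=\prod_{i\in J}a_i$ of them, and their indicators $\bm1_C$ are the columns of $E_J$. Classes of maximal effects are \emph{top classes}. Their number is $m=\sum_Gm_G$. The matrix $E$ concatenates the $E_J$, and $\K$ is the $n\times\ab$ incidence matrix of subjects and cells. Put $X_J=\K E_J$ and $X=\K E$. The response has mean $\K\bm\eta$, with $\bm\eta\in\spn(E)$, and variance $\sigma^2\mathrm I$. The orthogonal projection onto the ANOVA $J$ contrasts is $H_J$, of rank $d_J=\prod_{i\in J}(a_i-1)$.

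For a set $C$ of cells, $n_C$ is the number of subjects in it. The number of empty $G$-classes is $e_G$. The columns of $X$ for two nonempty top classes have \emph{cosine} $n_{C\cap C'}/\sqrt{n_Cn_{C'}}$. Let $r$ be the largest cosine between distinct nonempty top classes. Two such classes are \emph{twins} if their cosine is 1, that is, if they contain the same subjects.

\section{Complete Tables}\label{fixed}
In this section the design is fixed. For $J\in\cJ$, let $X_0$ concatenate the $X_K$ with $K\not\supseteq J$, and let $\cN_J=\spn(X)\cap\spn(X_0,X_J)^\perp$. LaMotte's (2017, Section 2) description of the Type III space is
\[
\cS_J=\{\bm h\in\spn(X): X_0'\bm h=\bm0\text{ and }(X'\bm h)'(X'\bm g)=0\text{ for all }\bm g\in\cN_J\}.
\]
Let $\Pj_J$ project orthogonally onto $\cS_J$. The Type III SS is $SS_J=\bm y'\Pj_J\bm y$. Since $(X'\bm h)'(X'\bm g)$ is an inner product on $\spn(X)$, the space $\cS_J$ is a complement of $\cN_J$ in $\spn(X)\cap\spn(X_0)^\perp$. Its degrees of freedom (df) are therefore
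\begin{equation}\label{df}
\nu_J=\rk(X_0,X_J)-\rk(X_0).
\end{equation}
The table is \emph{complete} if the $\cS_J$ span $\spn(X)$.

\begin{propn}\label{direct}
The sum of the $\cS_J$ is direct. If the table is complete, the columns of $X$ belonging to any hierarchical list $\mathcal A\subseteq\cJ$ have rank $\sum_{J\in\mathcal A}\nu_J$.
\end{propn}
\noindent{\bf Proof.} Suppose that $\sum\bm h_J=\bm0$ with $\bm h_J\in\cS_J$ not all zero. Take $J$ minimal with $\bm h_J\neq\bm0$. It contains no other $K$ with $\bm h_K\neq\bm0$, so $X_J'\bm h_K=\bm0$ for all $K\neq J$. Then $X_J'\bm h_J=\bm0$ and $\bm h_J\in\cS_J\cap\cN_J=\{\bm0\}$, a contradiction.

Next enter the effects one at a time, subsets before supersets and $\mathcal A$ first. No predecessor of $J$ contains $J$, so by (\ref{df}) the rank rises by at least $\nu_J$ when $J$ enters. In a complete table the rises total $\sum\nu_J$, so each equals $\nu_J$.\hfill$\Box$

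\medskip
We have $\nu_\emptyset=1$, and $\cS_J\perp\bm1$ for $J\neq\emptyset$. Let $R_{\min}$ and $R_{\max}$ be the extremes over $\bm y$ of
\[
\frac{\sum_{J\neq\emptyset}SS_J}{\bm y'(\Pj_X-\Pj_{\bm1})\bm y},
\]
the ratio of the total of the Type III SSs to the model SS. They are the extreme eigenvalues of $\sum_{J\neq\emptyset}\Pj_J$ on $\spn(X)\cap\bm1^\perp$. The table is complete iff $R_{\min}>0$. In a balanced design both are 1.

\begin{propn}\label{twins}
Suppose that a $G$-class $C$ and a $G'$-class are twins, and that the $(G\cap G')$-class containing $C$ has a subject outside $C$. Then the table is not complete.
\end{propn}
\noindent{\bf Proof.} Suppose that it is. Apply Proposition \ref{direct} to the subsets of $G$, the subsets of $G'$, and the union and intersection of these lists. The dimensions give $\spn(X_G)\cap\spn(X_{G'})=\spn(X_{G\cap G'})$. The column $\K\bm1_C$ lies in the left side, but it is not constant on $(G\cap G')$-classes.\hfill$\Box$

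\medskip
Let $\cZ=\{\bm\eta\in\spn(E):\K\bm\eta=\bm0\}$. For $\bm h\in\spn(X)$, $\bm h'\bm y$ is the least-squares estimate of $\bm c'\bm\eta$, where $\bm c=\Pj_E\K'\bm h$. This is a one-to-one correspondence between $\spn(X)$ and $\spn(E)\cap\cZ^\perp$, and $X'\bm h=E'\bm c$. If $\bm h\in\cS_J$, call $\bm c$ a \emph{Type III $J$ vector}.

Call $\bm c\in\spn(E)\cap\cZ^\perp$ \emph{eligible} for $J$ if $H_K\bm c=\bm0$ for all $K\not\supseteq J$. This is the condition $X_0'\bm h=\bm0$. Membership in $\cN_J$ adds the condition $H_J\bm c=\bm0$. Thus $\nu_J$ is the dimension of $\{H_J\bm c:\bm c\text{ eligible}\}$. Among eligible vectors with a given $H_J\bm c$, the Type III vector is the one that minimizes $\|E'\bm c\|^2$. By \ref{app}.\ref{A:anova},
\begin{equation}\label{min}
\|E'\bm c\|^2=\sum_{K\in\cJ}w_K\|H_K\bm c\|^2,\qquad w_K=\sum_{K'\in\cJ,\,K'\supseteq K}\ab/m_{K'}.
\end{equation}

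A set of top classes is \emph{$\delta$-sparse} if, for each $G$, its $G$-classes cover at most a fraction $\delta$ of the cells of any class of any other effect. Let $\bm z$ be a linear combination of the indicators of these $G$-classes. A vector in $\spn(E_K)$ is constant on $K$-classes, so at most a fraction $\delta$ of its squared norm lies on the support of $\bm z$. Hence
\begin{equation}\label{sparse}
|\bm z'\bm\eta|\leq\sqrt\delta\,\|\bm z\|\|\bm\eta\|\quad\text{for }\bm\eta\in\spn(E_K),\ K\neq G.
\end{equation}
Taking $\bm\eta=H_K\bm z$ and summing over $K$ gives
\begin{equation}\label{sparse2}
\|\bm z-H_G\bm z\|^2\leq T\delta\|\bm z\|^2.
\end{equation}
If $T\delta\leq1/2$, then $H_G$ is one-to-one on such vectors, while $H_{G'}\bm z=\bm0$ for $G'\neq G$. So the indicators of the set are linearly independent. In particular, if the empty top classes form such a set, then
\begin{equation}\label{rank}
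\rk(X)\leq\sum_Jd_J-\sum_Ge_G.
\end{equation}

\begin{propn}\label{suff}
Suppose that the empty top classes are $\delta$-sparse, with $T\delta\leq1/2$, and that equality holds in (\ref{rank}). Then the table is complete, $\nu_G=d_G-e_G$, and $\nu_J=d_J$ for nonmaximal $J$. If also $m_G\geq m/B$ whenever $e_G>0$, then every Type III $J$ vector satisfies
\[\|\bm c-H_J\bm c\|^2\leq2BT\delta\,\|H_J\bm c\|^2.\]
\end{propn}
\noindent{\bf Proof.} Let $\cZ_G$ be spanned by the indicators of empty $G$-classes. By hypothesis $\cZ=\bigoplus\cZ_G$. The vectors eligible for $G$ form $\spn(H_G)\cap\cZ_G^\perp$. This has dimension $d_G-e_G$, and its members satisfy $\bm c=H_G\bm c$.

Let $J$ be nonmaximal and $\bm v\in\spn(H_J)$. For each $G\supset J$ there is a vector $\bm u_G=H_G\bm z_G$, with $\bm z_G\in\cZ_G$, such that $\bm u_G'\bm z=-\bm v'\bm z$ for all $\bm z\in\cZ_G$. It exists because $H_G$ is one-to-one on $\cZ_G$. By (\ref{sparse}) and (\ref{sparse2}),
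\[\|\bm u_G\|^2=-\bm v'\bm z_G\leq\sqrt{2\delta}\,\|\bm v\|\|\bm u_G\|.\]
The vector $\bm v+\sum\bm u_G$ is eligible. So $\nu_J=d_J$, the dfs total $\rk(X)$, and the table is complete.

Compare this vector in (\ref{min}) with the Type III vector $\bm c$ that has $H_J\bm c=\bm v$. Every $w_K$ is at least $\ab/m$, and $w_G\leq B\ab/m$ if $\bm u_G\neq\bm0$. Therefore $\|\bm c-\bm v\|^2\leq B\sum\|\bm u_G\|^2\leq2BT\delta\|\bm v\|^2$.\hfill$\Box$

\section{Type III in Randomly Sampled Designs}\label{random}
Fix the model $\cJ$ and constants $\kappa\geq1$ and $0<\varepsilon<1$. Subjects $1,2,\ldots$ fall in cells independently, with probabilities $\pi(\ell)$. Assume that
\begin{equation}\label{assume}
\kappa^{-1}\leq\ab\pi(\ell)\leq\kappa\ \text{ for every cell }\ell,\qquad\min_ia_i\geq m^\varepsilon.
\end{equation}
Thus the factors may be dependent, and their numbers of levels may differ by fixed powers. Uniform sampling is the case $\kappa=1$. The design of size $n$ consists of the first $n$ subjects. Filling all top classes takes on the order of $m\log m$ subjects, which is typically far fewer than the number of cells.

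\begin{thm}\label{main}
There are constants $\alpha,\gamma>0$, depending only on $\cJ$, $\kappa$, and $\varepsilon$, such that with probability tending to 1 as $m\to\infty$ the following hold simultaneously for all $n\geq\varepsilon m\log m$.
\begin{enumerate}[(a)]
\item The table is complete iff there are no twins.
\item If it is complete, then $\nu_G=d_G-e_G$, and $\nu_J=d_J$ for nonmaximal $J$. For every $J$, every Type III $J$ vector satisfies
\[\|\bm c-H_J\bm c\|\leq m^{-\gamma}\|H_J\bm c\|.\]
\item If it is complete, then $R_{\min}\geq\alpha$. For nonmaximal $J$ and any Type III $J$ vector $\bm c$, the estimate of $\bm c'\bm\eta$ has variance at most $\alpha^{-1}\sigma^2(\ab/n)\|H_J\bm c\|^2$.
\item Under uniform sampling,
\[R_{\min}=1-r+o(1).\]
If the table is complete, then also $R_{\max}=1+r+o(1)$, and the variance in (c) is $(1+o(1))\sigma^2(\ab/n)\|H_J\bm c\|^2$.
\end{enumerate}
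\end{thm}

By (b), each ANOVA contrast of a nonmaximal effect is matched by exactly one Type III contrast, and their relative difference tends to zero. The quantity $\sigma^2(\ab/n)\|H_J\bm c\|^2$ is the variance with which a balanced design of size $n$ would estimate the ANOVA contrast. Part (c) is a dichotomy: either some fitted variation is invisible to the table, or all of it is registered to within a constant factor.

\section{Sizes and Overlaps of Classes}\label{prob}
Let subjects arrive at the times of a Poisson process of rate 1, so that the cells receive independent Poisson processes. At time $t$ the count $n_C=n_C(t)$ has mean $\lambda_C=\lambda_C(t)=t\pi(C)$. Put
\[
L=\log m,\qquad s=\tfrac12\varepsilon mL,\qquad\theta=\varepsilon/(2\kappa),\qquad\rho=\kappa^2m^{-\varepsilon}.
\]
With high probability (whp), fewer than $2s$ subjects have arrived by time $s$. It is therefore enough to treat all $t\geq s$.

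There are at most $Tm$ classes, and each has $\lambda_C(s)\geq\theta L$. If $C$ is a $J$-class and $C'$ is a $K$-class, then
\begin{equation}\label{overlap}
\pi(C\cap C')\leq\rho\,\pi(C)\quad\text{unless }K\subseteq J.
\end{equation}
In particular, a class that is not a top class has $\lambda_C(s)\geq\theta L/\rho$.

Call a class \emph{irregular} if $|n_C-\lambda_C|>L^{-1/4}\lambda_C$ at some time $t\geq s$, and \emph{regular} otherwise. By \ref{app}.\ref{A:chernoff}, it is irregular with probability at most
\begin{equation}\label{p0}
2\exp\{-\lambda_C(s)/(3\sqrt L)\}\leq p_0:=2\exp(-\theta\sqrt L/3).
\end{equation}

\begin{propn}\label{sizes}
There is a constant $b\geq1$ such that whp the following hold.
\begin{enumerate}[(i)]
\item For all classes and all $t\geq s$, $n_C\leq b\lambda_C$; and $n_C\geq\lambda_C/2$ whenever $\lambda_C\geq bL$.
\item The irregular classes are top classes, and they are $L^{-4}$-sparse.
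\item The top classes empty at time $s$ are $(m^{-\theta}+m^{-\varepsilon/4})$-sparse.
\end{enumerate}
\end{propn}
\noindent{\bf Proof.} By \ref{app}.\ref{A:chernoff}, each statement in (i) fails for a given class with probability at most $m^{-2}$ if $b$ is large. The first statement in (ii) follows from the left side of (\ref{p0}).

Fix $G$ and a class $C'$ of another effect. The $G$-classes cover fractions of $C'$ that are at most $m^{-\varepsilon}$ and total 1. Suppose that they are marked independently, each with probability at most $p$. By Hoeffding's inequality, the marked ones cover more than $p+m^{-\varepsilon/4}$ with probability at most $\exp(-2m^{\varepsilon/2})$. Sum over $G$ and $C'$, with $p=p_0$ for (ii) and $p=m^{-\theta}$ for (iii).\hfill$\Box$

\medskip
Let $W(t)$ be the symmetric matrix, indexed by all classes, with entries
\[\frac{n_{C\cap C'}-t\pi(C\cap C')}{\sqrt{\lambda_C\lambda_{C'}}}\]
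for classes of different effects, and zeros elsewhere.

\begin{propn}\label{norm}
Whp $\sup_{t\geq s}\|W(t)\|\leq L^{-1/8}$.
\end{propn}
\noindent{\bf Proof.} Let $t=2^js$ with $j\geq1$, and consider the part of $W(t)$ that belongs to one pair of effects. Its entries are independent apart from symmetry, because the sets $C\cap C'$ are disjoint. The variances in any row total at most $1/(2^j\theta L)$.

For one entry write $\bar\lambda=\sqrt{\lambda_C\lambda_{C'}}\geq2^j\theta L$ and $\mu=t\pi(C\cap C')$. By (\ref{overlap}), $\mu\leq\sqrt\rho\,\bar\lambda$. Let $p$ be of order $L$, and use \ref{app}.\ref{A:moments}. If $\bar\lambda\leq L^2$, then $\mu\leq m^{-\varepsilon/3}$ and the entry has $p$-norm $\lesssim1/\bar\lambda$. If $\bar\lambda>L^2$, its $p$-norm is $\lesssim\rho^{1/4}\sqrt{L/\bar\lambda}+L/\bar\lambda$. In both cases it is $\lesssim L^{-1/2}\bar\lambda^{-1/4}$.

Now \ref{app}.\ref{A:bvh}, summed over pairs of effects, gives $\E\|W(t)\|\lesssim(2^jL)^{-1/4}$. The process $uW(u)$ is a martingale. By Doob's inequality, $\|W\|$ exceeds $L^{-1/8}$ somewhere in $[t/2,t]$ with probability $\lesssim2^{-j/4}L^{-1/8}$. Sum over $j$.\hfill$\Box$

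\medskip
One consequence is that, for all distinct top classes and all $t\geq s$,
\begin{equation}\label{shared}
n_{C\cap C'}\leq(\sqrt\rho+L^{-1/8})\sqrt{\lambda_C\lambda_{C'}}.
\end{equation}

The next step locates the time at which twins become rare. Summing over pairs of distinct top classes, define
\[
M(t)=\sum\psi_{CC'}\,e^{-t\pi(C\triangle C')},\qquad\psi_{CC'}=1-e^{-s\pi(C\cap C')},
\]
where $\triangle$ is symmetric difference. Let $t_1$ be the least $t\geq s$ with $M(t)\leq L^2$.

\begin{propn}\label{early}
Whp there are twins at every time in $[s,t_1)$.
\end{propn}
\noindent{\bf Proof.} Assume $t_1>s$. Let $V$ count the pairs that have a subject in $C\cap C'$ at time $s$ and none in $C\triangle C'$ at time $t_1$. These pairs are twins throughout $[s,t_1]$, and $\E V=M(t_1)=L^2$.

Resampling the process of one cell destroys at most $T^2$ counted pairs, since the cell lies in at most $T$ top classes and each has at most $T$ twins. Fix a counted pair and put $x=t_1\pi(C\triangle C')$. The probabilities that it is destroyed total at most $x$ over the cells of $C\triangle C'$. They total at most 1 over the cells of $C\cap C'$, because the resampled cell must be the only one there that is occupied at time $s$. By \ref{app}.\ref{A:es},
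\[\var(V)\leq T^2\sum\psi_{CC'}e^{-x}(1+x).\]
Pairs with $x\leq3L$ contribute $O(L^3)$. The others contribute $O(m^2Le^{-3L})$. Chebyshev's inequality gives $\Pr(V=0)=O(1/L)$.\hfill$\Box$

\medskip
Put $t_2=bs/\theta$. From time $t_2$ on, every class has $\lambda_C\geq bL$. Call a class \emph{light} if $\lambda_C(s)<bL$. Light classes are top classes, and they have $\lambda_C(t_2)\leq b'L$, where $b'=b^2/\theta$.

Let $u=\theta/(10b')$, and choose $0<\xi<\theta/2$ with $\xi\log(1/u)\leq\theta/10$. For a Poisson variable $Y$ with mean $\lambda\leq b'L$,
\begin{equation}\label{lowtail}
\Pr(Y\leq\xi L)\leq u^{-\xi L}e^{-(1-u)\lambda}\leq m^{\theta/5}e^{-\lambda}.
\end{equation}
At times $t_1\leq t<t_2$, call a class \emph{thin} if it is light and $n_C(t_1)\leq\xi L$. At times $t\geq t_2$, no class is called thin. Thin classes are irregular. By Proposition \ref{sizes}(i), for $t\geq t_1$,
\begin{equation}\label{lower}
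\lambda_C\lesssim n_C\ \text{ if $C$ is not thin},\qquad\lambda_C\lesssim Ln_C\ \text{ if $C$ is not empty}.
\end{equation}
In particular, empty classes are thin.

\begin{propn}\label{thin}
Let $k_0=\lceil2/\varepsilon\rceil$. Whp the subjects who arrive by time $t_2$ satisfy (i) and, if $t_1<t_2$, also (ii) and (iii).
\begin{enumerate}[(i)]
\item No two light classes share more than $k_0$ subjects.
\item No thin class shares subjects with two other thin classes.
\item For every class $C'$, the sum of $n_{C\cap C'}$ over thin $C\neq C'$ is at most $T\lambda_{C'}(s)/\sqrt{\log L}$.
\end{enumerate}
\end{propn}
\noindent{\bf Proof.} By (\ref{overlap}), (i) fails with probability at most $m^2(\rho b'L)^{k_0+1}=o(1)$.

For (ii), take distinct light classes $C,C',C''$. Removing from each the cells it shares with the other two lowers its mean by $o(1)$. If all three are thin, each of the three disjoint remainders has at most $\xi L$ subjects at time $t_1$. By (\ref{lowtail}) and $\lambda_{C''}(t_1)\geq\theta L$, this has probability
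\[\lesssim m^{-2\theta/5}e^{-t_1\pi(C\triangle C')}.\]
Independently, both $C\cap C'$ and $C\cap C''$ are occupied at time $t_2$ with probability at most
\[t_2\pi(C\cap C'\cap C'')+t_2^2\,\pi(C\cap C')\pi(C\cap C'').\]
Summed over $C''$, this is $\lesssim Ls\pi(C\cap C')\lesssim L\psi_{CC'}$, because $s\pi(C\cap C')=o(1)$. So (ii) fails with probability $\lesssim Lm^{-2\theta/5}M(t_1)=o(1)$.

For (iii), fix $G$ and a $K$-class $C'$ with $K\neq G$. Let $S$ be the sum restricted to thin $G$-classes. If $K\subset G$, Proposition \ref{sizes}(i) and (ii) give $S\lesssim L^{-4}\lambda_{C'}(s)$.

Otherwise, for each light $G$-class $C$, the count $Y_C=n_{C\cap C'}(t_2)$ has mean $\mu_C\leq\rho b'L$. Let $I_C$ indicate that $C$ is thin. Then $I_C$ decreases and $Y_C$ increases when subjects are added. By Harris's inequality and (\ref{p0}),
\[
\E L^{I_CY_C}=1+\E\{I_C(L^{Y_C}-1)\}\leq1+p_0(e^{L\mu_C}-1)\leq e^{2p_0L\mu_C}.
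\]
Different $G$-classes are independent, so $\E L^S\leq\exp\{2p_0L\lambda_{C'}(t_2)\}\leq\exp\lambda_{C'}(s)$. By Markov's inequality, $S>\lambda_{C'}(s)/\sqrt{\log L}$ has probability at most $\exp\{-(\sqrt{\log L}-1)\theta L\}=o(1/m)$. Sum over $G$ and $C'$.\hfill$\Box$

\section{Proof of the Theorem}\label{proof}
Assume the conclusions of Propositions \ref{sizes}--\ref{thin}, and fix $t\geq s$. Everything that follows is deterministic and uniform in $t$.

Suppose that a $G$-class $C$ has a twin of effect $G'$. Let $C''$ be the $(G\cap G')$-class containing $C$. By (\ref{overlap}) and Proposition \ref{sizes}(i),
\[n_{C''}\geq\lambda_{C''}/2\geq\lambda_C/(2\rho)>b\lambda_C\geq n_C.\]
By Proposition \ref{twins} the table is not complete, and $R_{\min}=0=1-r$.

From here on suppose that there are no twins, so that $t\geq t_1$. Let $r_*$ be the largest cosine between two nonempty thin classes, or 0 if there is no such pair. Two thin classes that share $j\geq1$ subjects have sizes at least $j$ and $j+1$. So Proposition \ref{thin}(i) gives
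\begin{equation}\label{gap}
r_*\leq\sqrt{k_0/(k_0+1)}.
\end{equation}
If neither of two top classes is thin, their cosine is $o(1)$ by (\ref{shared}) and (\ref{lower}). If $C$ is thin and $C'$ is not, the squared cosine is at most $n_{C\cap C'}/n_{C'}=o(1)$, by Proposition \ref{thin}(iii). Hence $r=r_*+o(1)$.

\medskip\noindent{\bf A decomposition of the model.}
For nonmaximal $J$ let $\cL_J=\spn(H_J)$. For maximal $G$ let
\begin{align*}
\cL_G={}&\{\bm\eta\in\spn(H_G):\bm\eta\text{ vanishes on the thin $G$-classes}\}\\
&\oplus\ \spn\{\bm1_C:C\text{ is a nonempty thin $G$-class}\}.
\end{align*}
The two summands have disjoint supports. Thin classes are $L^{-4}$-sparse, so by (\ref{sparse2}) they impose independent conditions on $\spn(H_G)$. Thus $\dim\cL_G=d_G-e_G$. For every $J$ and every $\bm\eta\in\cL_J$, (\ref{sparse2}) and (\ref{lower}) give
\begin{equation}\label{near}
\|\bm\eta-H_J\bm\eta\|\lesssim L^{-2}\|\bm\eta\|,\qquad(t/\ab)\|\bm\eta\|^2\lesssim L\|\K\bm\eta\|^2.
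\end{equation}
So $\cU_J=\K\cL_J$ has the same dimension as $\cL_J$.

Take any $\bm\eta_J\in\cL_J$, and put $\bm\eta=\sum\bm\eta_J$. Let $\beta_C$ be the value of $\bm\eta_J$ on the $J$-class $C$, and let $Q=\sum_J\|\K\bm\eta_J\|^2=\sum_Cn_C\beta_C^2$. Summing over ordered pairs of classes,
\[\|\K\bm\eta\|^2=Q+\sum_{C\neq C'}n_{C\cap C'}\beta_C\beta_{C'}.\]
There are three kinds of pairs.

\emph{Both classes are thin.} Call this part of the sum $F$. By Proposition \ref{thin}(ii), the pairs that share subjects form a matching. Hence $|F|\leq r_*\sum_{C\text{ thin}}n_C\beta_C^2$.

\emph{Exactly one class is thin.} By the Cauchy--Schwarz inequality, Proposition \ref{thin}(iii), and (\ref{lower}), this part is at most
\[
2\Big(T\sum_{C\text{ thin}}n_C\beta_C^2\Big)^{1/2}\Big(\frac{T}{\sqrt{\log L}}\sum_{C'\text{ not thin}}\lambda_{C'}\beta_{C'}^2\Big)^{1/2}=o(Q)
\]
in absolute value.

\emph{Neither class is thin.} By Proposition \ref{norm} and (\ref{lower}), replacing $n_{C\cap C'}$ by $t\pi(C\cap C')$ changes this part by $o(Q)$. The pairs with an irregular member can then be dropped, because (\ref{sparse}), applied to vectors of absolute values, gives
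\begin{equation}\label{drop}
\frac t{\ab}\sum_{C\text{ irregular}}\ \sum_{C'\neq C}|C\cap C'|\,|\beta_C\beta_{C'}|\lesssim L^{-2}\frac t{\ab}\sum_J\|\bm\eta_J\|^2\lesssim Q/L.
\end{equation}

Let $\tilde{\bm\eta}=\sum\beta_C\bm1_C$ and $\tilde Q=\sum n_C\beta_C^2$, both summed over regular classes. These classes have $n_C=(1+o(1))\lambda_C$. Collecting terms,
\begin{equation}\label{expand}
\|\K\bm\eta\|^2=(Q-\tilde Q)+F+t\sum_\ell\pi(\ell)\tilde\eta_\ell^2+o(Q).
\end{equation}
By (\ref{near}), $(t/\ab)\bm\eta_J'\bm\eta_K=o(Q)$ for $J\neq K$. With (\ref{drop}), this gives
\[(t/\ab)\|\tilde{\bm\eta}\|^2=\sum_{C\text{ regular}}(t|C|/\ab)\beta_C^2+o(Q).\]
Two uses of (\ref{assume}) now put the third term of (\ref{expand}) between $\kappa^{-2}\tilde Q-o(Q)$ and $\kappa^2\tilde Q+o(Q)$. Also $|F|\leq r_*(Q-\tilde Q)$. In view of (\ref{gap}), there is a constant $\alpha_1>0$ such that
\begin{equation}\label{riesz}
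\Big\|\sum_J\bm u_J\Big\|^2\geq\alpha_1\sum_J\|\bm u_J\|^2\quad\text{for all }\bm u_J\in\cU_J.
\end{equation}
Under uniform sampling we obtain more:
\begin{equation}\label{sharp}
\|\K\bm\eta\|^2=Q+F+o(Q).
\end{equation}

\medskip\noindent{\bf Parts (a) and (b).}
By (\ref{riesz}) the sum of the $\cU_J$ is direct. Its dimension is $\sum d_J-\sum e_G$, so equality holds in (\ref{rank}) and the sum is $\spn(X)$. An empty $G$-class is light, so $s/(\kappa m_G)<bL$ and $m_G\gtrsim m$. Proposition \ref{suff}, with the sparsity in Proposition \ref{sizes}(iii), gives completeness and (b), for any $\gamma<\frac12\min(\theta,\varepsilon/4)$.

\medskip\noindent{\bf Locating the Type III spaces.}
Let $\cS_J^*=\spn(X)\cap(\sum_{K\neq J}\cU_K)^\perp$, with orthogonal projection $\Pj_J^*$. Its dimension is $\nu_J$. We show that
\begin{equation}\label{close}
\|\Pj_J-\Pj_J^*\|=o(1).
\end{equation}
Take $\bm h\in\cS_J$, with Type III vector $\bm c$, and put $\bm v=H_J\bm c$. Then $\|\bm v\|^2=\bm h'\K\bm v$, and $\|\K\bm v\|^2\lesssim(t/\ab)\|\bm v\|^2$ by Proposition \ref{sizes}(i). So $\|\bm v\|\lesssim\sqrt{t/\ab}\,\|\bm h\|$. For $\bm\eta\in\cL_K$ with $K\neq J$, part (b) and (\ref{near}) give
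\[
|\bm h'\K\bm\eta|=|\bm c'\bm\eta|\lesssim L^{-2}\|\bm v\|\|\bm\eta\|\lesssim L^{-3/2}\|\bm h\|\|\K\bm\eta\|.
\]
By (\ref{riesz}), the projection of $\bm h$ onto $\sum_{K\neq J}\cU_K$ therefore has norm $o(\|\bm h\|)$. Since $\cS_J$ and $\cS_J^*$ have equal dimensions, (\ref{close}) follows from \ref{app}.\ref{A:angles}.

\medskip\noindent{\bf Part (c).}
Let $\bm y=\sum\bm u_J$ with $\bm u_J\in\cU_J$. Then $\|\Pj_J^*\bm y\|$ is the distance from $\bm u_J$ to $\sum_{K\neq J}\cU_K$, so
\begin{equation}\label{dist}
\|\Pj_J^*\bm y\|^2=\|\Pj_J^*\bm u_J\|^2\geq\alpha_1\|\bm u_J\|^2.
\end{equation}
If $\bm y\perp\bm1$, then $\|\bm y\|^2\leq\|\bm y-\bm u_\emptyset\|^2\leq T\sum_{J\neq\emptyset}\|\bm u_J\|^2$. With (\ref{close}), this gives $R_{\min}\geq\alpha_1/T-o(1)$.

Let $J$ be nonmaximal, with $\bm h$, $\bm c$, and $\bm v$ as above. The variance in question is $\sigma^2\|\bm h\|^2$. The projection of $\bm h$ onto $\cU_J$ has squared norm
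\[\max\{(\bm v'\bm\eta)^2/\|\K\bm\eta\|^2:\bm0\neq\bm\eta\in\spn(H_J)\}.\]
All $J$-classes are regular, and so is the $\emptyset$-class, which gives $n=(1+o(1))t$. The maximum is therefore within a factor $\kappa+o(1)$ of $(\ab/n)\|\bm v\|^2$. By (\ref{close}), (\ref{dist}), and \ref{app}.\ref{A:angles}, it is also between $(\alpha_1-o(1))\|\bm h\|^2$ and $\|\bm h\|^2$. This proves (c), with $\alpha=\alpha_1/(2T\kappa)$.

\medskip\noindent{\bf Part (d).}
Choose an orthonormal basis of each $\cU_J$ that includes its normalized nonzero thin columns. The other basis vectors of $\cU_G$ then vanish on the thin $G$-classes. Let $\Gamma$ be the Gram matrix of the combined basis. By (\ref{sharp}), $\|\Gamma-\Gamma_0\|=o(1)$, where $\Gamma_0$ is the identity apart from disjoint $2\times2$ blocks. There is one block for each pair of thin classes that share subjects, and its off-diagonal entry is their cosine. By (\ref{gap}), $\Gamma_0$ and its inverse have bounded norms.

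If $\bm y\in\spn(X)$ has coordinate vector $\bm x=(\bm x_J)$, then
\[\|\bm y\|^2=\bm x'\Gamma\bm x,\qquad\bm y'\Pj_J^*\bm y=\bm x_J'\{(\Gamma^{-1})_{JJ}\}^{-1}\bm x_J.\]
Replacing $\Gamma$ by $\Gamma_0$ changes $\sum_J\bm y'\Pj_J^*\bm y/\|\bm y\|^2$ by $o(1)$. The two indices of a block belong to different effects, so $(\Gamma_0^{-1})_{JJ}$ is diagonal. Numerator and denominator thus split into separate terms for the blocks and the remaining coordinates. A remaining coordinate has ratio 1. A block with cosine $\omega$ has ratio
\[\frac{(1-\omega^2)(x_1^2+x_2^2)}{x_1^2+x_2^2+2\omega x_1x_2},\]
whose range is $[1-\omega,1+\omega]$. By (\ref{close}), the extreme eigenvalues of $\sum_J\Pj_J$ on $\spn(X)$ are $1\pm r_*+o(1)$.

For nonmaximal $J$, $(\Gamma_0^{-1})_{JJ}$ is the identity, so (\ref{dist}) holds with $1-o(1)$ in place of $\alpha_1$. This gives the variance statement. It also gives $\|\Pj_\emptyset-\Pj_{\bm1}\|=o(1)$, and therefore
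\[\min(R_{\min},1)=1-r_*+o(1),\qquad\max(R_{\max},1)=1+r_*+o(1).\]
Finally, $R_{\min}\leq1\leq R_{\max}$, because the trace of $\sum_{J\neq\emptyset}\Pj_J$ equals the dimension of $\spn(X)\cap\bm1^\perp$. Since $r=r_*+o(1)$, the proof is finished.\hfill$\Box$

\section{Illustration}\label{illus}
Let every factor have $a$ levels, and let sampling be uniform. Suppose that the largest effects in the model involve $k$ factors and that there are $q\geq2$ of them. Put
\[n_*=\tfrac12ka^k\log a.\]
By the coupon collector's law, filling all top classes takes $(2+o(1))n_*$ subjects. Until then the model is not fully estimable.

\begin{propn}\label{stairs}
Let $a\to\infty$.
\begin{enumerate}[(i)]
\item If $\varepsilon n_*\leq n\leq(1-\varepsilon)n_*$, whp the table is not complete. If $n\geq(1+\varepsilon)n_*$, then $R_{\min}$ and $R_{\max}$ tend to 1 in probability.
\item Let $n=n_*+\frac12a^k(j\log\log a+x)+O(1)$, with $x$ real and $j\geq1$ an integer, both fixed. Then $R_{\min}$ converges in distribution to a variable equal to $1-1/\sqrt{j+1}$ with probability $e^{-\Lambda_j}$, and to $1-1/\sqrt j$ otherwise, where
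\[\Lambda_1=\frac{q(q-1)k}{4}e^{-x},\qquad\Lambda_j=\frac{q(q-1)(k/2)^j}{(j-1)!}e^{-x}\quad(j\geq2).\]
For $j=1$, the probability that the table is complete tends to $e^{-\Lambda_1}$.
\end{enumerate}
\end{propn}
\noindent{\bf Proof.} The preceding sections apply with a smaller value of $\varepsilon$. One pair of $k$-factor effects gives $M(t)\gtrsim se^{-2t/a^k}$. So $t_1\geq(1-o(1))n_*$, and Proposition \ref{early} and Theorem \ref{main}(a) give the first assertion.

For the rest it is enough to find $r$. A squared cosine is at most $n_{C\cap C'}/\max(n_C,n_{C'})$. By (\ref{shared}), it is $o(1)$ if either class has mean at least $bL$. Any other pair consists of classes of $k$-factor effects, and they share at most $k_0$ subjects by Proposition \ref{thin}(i). So a cosine bounded away from zero requires two such classes of bounded size.

Put $\lambda=n/a^k$. The expected number of pairs of bounded size that share a subject is $O(a^k\lambda^{O(1)}e^{-(2-1/a)\lambda})$. This tends to zero if $n\geq(1+\varepsilon)n_*$, which proves (i).

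In (ii), $\lambda\sim(k/2)\log a$ and $a^ke^{-2\lambda}\sim e^{-x}(\log a)^{-j}$. A second shared subject costs a factor $O(\lambda/a)$, so whp no pair of bounded size shares two. For an ordered pair of $k$-factor effects, the expected number of pairs of classes of sizes $u$ and $v$ that share one subject is
\begin{equation}\label{count}
(1+o(1))\frac{n\lambda^{u+v-2}e^{-2\lambda}}{(u-1)!(v-1)!}\sim\frac{(k/2)^{u+v-1}e^{-x}(\log a)^{u+v-1-j}}{(u-1)!(v-1)!}.
\end{equation}
Their cosine is $1/\sqrt{uv}$.

Consider the factorial moments of the number of such pairs, over all pairs of effects. Any fixed number $p$ of distinct classes has a union of probability $a^{-k}(p-O(1/a))$, and $\lambda/a\to0$. So the contributions of pairs with no class or subject in common factor asymptotically. A group of $p$ classes of bounded size, linked by shared subjects, contributes $O(a^k\lambda^{O(1)}e^{-p\lambda})$. This is at most a power of $\log a$ for $p=2$, and at most $a^{-k/2+o(1)}$ for $p\geq3$. All other arrangements are therefore negligible, and the $i$-th factorial moment is $1+o(1)$ times the $i$-th power of the mean, plus $o(1)$.

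It follows from (\ref{count}) that whp there is no pair with $u+v-1<j$, and that whp there is a pair with sizes $\{1,j+1\}$. The number with sizes $\{1,j\}$ is asymptotically Poisson with mean $\Lambda_j$. Now $uv\geq u+v-1$, with equality only if $u=1$ or $v=1$. So whp $r=1/\sqrt j$ if there is a pair with sizes $\{1,j\}$, and $r=1/\sqrt{j+1}$ otherwise. Apply Theorem \ref{main}(a) and (d).\hfill$\Box$

\medskip
At $n\sim n_*$, a given class of a $k$-factor effect is empty with probability $a^{-k/2+o(1)}$. Each level of a factor in that effect contains $a^{k-1}$ of these classes, and in Poisson time they are independent. If $k\geq3$, whp every level contains an empty one. Then \emph{no} nonzero ANOVA contrast for that main effect is estimable. Nevertheless, whenever the table is complete, Type III gives the factor all $a-1$ df, for contrasts within $m^{-\gamma}$ of the classical ones, estimated with the precision of a balanced design.

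Random sampling cannot be dropped from the theorem. Take three factors with even numbers of levels and the model with all effects except ABC. Let $x_i=1$ on half the levels of factor $i$, and $x_i=-1$ on the rest. Leave empty exactly the cells with $x_1=x_2=x_3$. This enlarges a $2\times2\times2$ pattern used by Haberman (1974) for another purpose. Every top class is filled, and there are no twins.

A vector in $\cZ$ is supported on the two empty blocks. Its ABC contrast on any $2\times2\times2$ subtable is zero, so it takes the same value at any cell of one block and any cell of the other. Hence $\cZ$ is spanned by $1+x_1x_2+x_1x_3+x_2x_3$. The rank of $X$ falls by one, while each of the three interactions loses one df, so the table misses two df. By (\ref{min}), the Type III main effects are the ANOVA main effects. The Type III interaction vectors are all orthogonal to $x_1x_2$. The nonconstant response $y=x_1x_2$ is thus fitted exactly, and all six Type III SSs are zero.

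\section{Including the Highest Interaction}\label{sat}
In the saturated model the top classes are single cells, and Theorem \ref{main} applies directly only when nearly all of them are filled. A much smaller sample is enough. Let $f\geq2$, let $\cJ$ list all effects except the $f$-factor interaction, and keep the notation of the earlier sections for $\cJ$. Its top classes are the \emph{lines} of the table, along which one factor varies, so $m=\sum_i\ab/a_i$.

\begin{propn}\label{saturated}
Assume (\ref{assume}). Whp, for all $n\geq\varepsilon m\log m$, the table of the saturated model is complete iff no filled cell is the only filled cell on two of its lines. For $\varepsilon m\log m\leq n\leq m^{1+\varepsilon/2}$, its $R_{\min}$ is bounded below by a positive constant whenever it is complete.
\end{propn}
\noindent{\bf Proof.} Mark quantities of the saturated model with $+$, so that $X^+=(X,\K)$. The Type III space of the $f$-factor interaction is $\spn(\K)\cap\spn(X)^\perp$; call its projection $\Pj^+_{\mathrm{top}}$. By (\ref{df}), every other effect has the same df in both models. So one table is complete iff the other is. Two lines meet in at most one cell, and Theorem \ref{main}(a) gives the first statement.

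For $n\leq m^{1+\varepsilon/2}$, each of the at most $m^f$ cells has expected count $O(m^{-\varepsilon/2})$. So whp all cell counts are bounded, and $\|\bm g\|\leq\|\K'\bm g\|\lesssim\|\bm g\|$ on $\spn(\K)$.

Suppose that the tables are complete. Write $\bm h\in\cS_J$ as $\bm h^++\bm g$, with $\bm h^+\in\cS_J^+$ and $\bm g\in\cN_J^+$. Since $\Pj_X\bm g\in\cN_J$, we have $(X'\bm h)'(X'\bm g)=0$. The orthogonality that defines $\cS_J^+$ then reads
\[\|X'\bm g\|^2+\|\K'\bm g\|^2=(\K'\bm h)'(\K'\bm g).\]
Hence $\|\bm g\|\lesssim\|\bm h\|$ and $\|\bm h^+\|\lesssim\|\bm h\|$.

Each $\cS_K$ with $K\supsetneq J$ lies in $\cN_J$, and by Proposition \ref{direct} these spaces span it. Write $\Pj_X\bm g=\sum_{K\supsetneq J}\bm g_K$ accordingly. The map $(\bm g_K)_{K\neq\emptyset}\mapsto\sum\bm g_K$ is a bijection onto $\spn(X)\cap\bm1^\perp$, and its product with its adjoint is $\sum_{K\neq\emptyset}\Pj_K$. Its singular values are therefore at least $\sqrt\alpha$, so $\|\bm g_K\|\lesssim\|\bm h\|$. Taking inner products with any $\bm y$ gives
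\[\|\Pj_J\bm y\|\lesssim\|\Pj_J^+\bm y\|+\|\Pj^+_{\mathrm{top}}\bm y\|+\sum_{K\supsetneq J}\|\Pj_K\bm y\|.\]
By downward induction on $J$, $\sum_{J\neq\emptyset}SS_J$ is at most a constant times the total of the SSs in the saturated table. For $\bm y\in\spn(\K)\cap\bm1^\perp$,
\[\|\bm y\|^2\leq\|\Pj^+_{\mathrm{top}}\bm y\|^2+\alpha^{-1}\sum_{J\neq\emptyset}SS_J,\]
and the second statement follows.\hfill$\Box$

\medskip
For a uniformly sampled $a\times\cdots\times a$ table, take $k=f-1$ and $q=f$ in Proposition \ref{stairs}. With
\[n=\tfrac12a^{f-1}\{(f-1)\log a+\log\log a+x\}+O(1),\]
the probability that LaMotte's conjecture holds in the saturated model tends to
\[\exp\{-f(f-1)^2e^{-x}/4\}.\]
At that point only a fraction of about $(f-1)(\log a)/(2a)$ of the cells is filled.

\section{Concluding Comments}
Type III was known to reproduce the ANOVA effects when they are estimable. In large random designs it works well before that. It gives a complete partition, into nearly classical effects, exactly when no two top classes contain the same subjects. In the setting of Proposition \ref{stairs}, slightly more than half the sample needed to fill the margins makes the Type III SSs add up to $1+o(1)$ times the model SS, for all responses at once.

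The results are asymptotic in the numbers of levels, and the error bounds obtained for Theorem \ref{main}(d) decrease slowly. They do not cover covariates, nonhierarchical lists, or cells that are empty by design. The example in Section \ref{illus} shows that structured emptiness can defeat the table without leaving any sign in the margins. For a particular data set, Proposition \ref{direct} gives an exact check: the table is complete iff its dfs add up to the model df.

\appendix
\section{Notation and Background}\label{app}
\begin{enumerate}
\item Limits are taken as $m\to\infty$, and $m$ is assumed large. ``Whp'' means with probability tending to 1. The relation $A\lesssim B$ means $A=O(B)$. Implied constants and $o(1)$ terms in Sections \ref{random}--\ref{proof} depend only on $\cJ$, $\kappa$, and $\varepsilon$.

\item For a matrix $A$, $\spn(A)$ is its column space, $\Pj_A$ is the orthogonal projection onto it, and $\|A\|$ is its spectral norm. For a random variable, $\|Y\|_p=(\E|Y|^p)^{1/p}$.

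\item\label{A:anova} $H_J$ is the Kronecker product whose $i$-th factor is the centering matrix of order $a_i$ if $i\in J$, and the averaging matrix otherwise. The $H_J$ are mutually orthogonal projections, and $E_JE_J'=(\ab/m_J)\sum_{K\subseteq J}H_K$. See LaMotte (2017, Section 4).

\item\label{A:angles} For two subspaces of equal dimension, the largest angle between a vector of one and the other subspace is the same in both directions. Its sine is the norm of the difference of their orthogonal projections.

\item\label{A:chernoff} Let $N(u)$ be a Poisson process of rate 1, and let $\phi(x)=x\log x-x+1$. For $x>1$, the probability that $N(u)\geq xu$ for some $u\geq\lambda$ is at most $e^{-\lambda\phi(x)}$. For $x<1$, the same bound holds for $N(u)\leq xu$. This is Chernoff's bound combined with Doob's inequality for the reverse martingale $N(u)/u$. Also $\phi(1+z)\geq z^2/3$ for $|z|\leq1$.

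\item\label{A:moments} If $Y$ is Poisson with mean $\mu$ and $p\geq2$, Bernstein's inequality gives $\|Y-\mu\|_p\lesssim\sqrt{p\mu}+p$. If $\mu\leq e^{-x}$ with $x>0$, then $\|Y\|_p\leq ep/x$, because $(xY/p)^p\leq e^{xY}$ and $\E e^{xY}\leq e$.

\item\label{A:bvh} Let $A$ be a symmetric matrix of order $N\geq2$ whose entries on and above the diagonal are independent with mean zero. With $p=2\lceil3\log N\rceil$ and a universal implied constant,
\[\E\|A\|\lesssim\max_i\Big(\sum_j\E A_{ij}^2\Big)^{1/2}+\sqrt{\log N}\,\max_{i,j}\|A_{ij}\|_p.\]
For symmetrically distributed entries this is Corollary 3.6 of Bandeira and van Handel (2016). The general case follows by subtracting an independent copy of $A$.

\item\label{A:es} If $V$ is a function of independent variables and $V^{(i)}$ results from resampling the $i$-th, then $\var(V)\leq\sum_i\E(V-V^{(i)})_+^2$ (Efron--Stein). An increasing and a decreasing function of independent variables have nonpositive covariance (Harris). For these and the inequalities of Hoeffding and Bernstein, see Boucheron et al.\ (2013, Chapters 2 and 3).
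\end{enumerate}

\section{Bibliography}
\begin{itemize}\setlength{\itemsep}{0cm}\setlength{\labelsep}{0cm}\setlength{\itemindent}{-1cm}
\item[] Bandeira, A. S., van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Annals of Probability 44: 2479--2506.
\item[] Boucheron, S., Lugosi, G., Massart, P. (2013). Concentration Inequalities. Oxford University Press.
\item[] Cooley, O., Del Giudice, N., Kang, M., Spr\"ussel, P. (2020). Vanishing of cohomology groups of random simplicial complexes. Random Structures \& Algorithms 56: 461--500.
\item[] Cooley, O., Haxell, P., Kang, M., Spr\"ussel, P. (2016). Homological connectivity of random hypergraphs. arXiv:1604.00842.
\item[] Feige, U., Ofek, E. (2005). Spectral techniques applied to sparse random graphs. Random Structures \& Algorithms 27: 251--275.
\item[] Goodnight, J. H. (1976). The General Linear Models procedure. Proceedings of the First International SAS User's Group. SAS Institute Inc., Cary, NC.
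\item[] Gur, T., Lifshitz, N., Liu, S. (2022). Hypercontractivity on high dimensional expanders. Proceedings of the 54th ACM Symposium on Theory of Computing.
\item[] Haberman, S. J. (1974). The Analysis of Frequency Data. University of Chicago Press.
\item[] Hoffman, C., Kahle, M., Paquette, E. (2021). Spectral gaps of random graphs and applications. International Mathematics Research Notices 2021: 8353--8404.
\item[] Jochmans, K., Weidner, M. (2019). Fixed-effect regressions on network data. Econometrica 87: 1543--1560.
\item[] LaMotte, L. R. (2017). Deconstructing Type III. arXiv:1708.06483.
\item[] LaMotte, L. R. (2018). A formula for Type III sums of squares. arXiv:1804.00545.
\item[] LaMotte, L. R. (2024). Essential properties of Type III* methods. arXiv:2402.19029.
\item[] Langsrud, \O. (2003). ANOVA for unbalanced data: Use Type II instead of Type III sums of squares. Statistics and Computing 13: 163--167.
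\item[] Linial, N., Meshulam, R. (2006). Homological connectivity of random 2-complexes. Combinatorica 26: 475--487.
\item[] Meshulam, R., Wallach, N. (2009). Homological connectivity of random $k$-dimensional complexes. Random Structures \& Algorithms 34: 408--417.
\item[] Milliken, G. A., Johnson, D. E. (1984). Analysis of Messy Data, Volume 1: Designed Experiments. Van Nostrand Reinhold, New York.
\item[] SAS Institute Inc. (1978). Tests of hypotheses in fixed-effects linear models. SAS Technical Report R-101, Cary, NC.
\item[] Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. Annals of Statistics 22: 118--171.
\item[] Venables, W. N. (2000). Exegeses on linear models. Paper presented to the S-Plus User's Conference, Washington, DC, October 1998.
\item[] Vojnovi\'c, M., Wang, Y. (2026). On maximum likelihood estimation in the $\beta$-model for random hypergraphs. arXiv:2610.34443.
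\end{itemize}

\end{document}
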